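\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\relay}{\textsc{Relay}}
\newcommand{\swrelay}{\textsc{SW-Relay}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Logarithmic Sliding Window Suffices for\\ Bandits with Arbitrarily Changing Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandit learning with bounded recall: each action is drawn from a fixed function of the last $W$ actions and rewards, with no clock and no other memory. Schneider and Vodrahalli asked whether their bounded-recall results for full information, where the per-step regret is $\Theta(1/\sqrt W)$, can be adapted to bandits. We show that low regret is possible, and that for a fixed number $K$ of arms the optimal per-step regret against an oblivious adversary is $e^{-\Theta(W)}$. With a window of $O(K\log T)$ steps, our policy has regret $O(\sqrt{K(l+1)T}\log T)$ against every arm sequence with $l$ switches. This is within a logarithmic factor of the optimum for unlimited memory. For Markov decision processes we show that the optimal per-step regret is $\Theta(1/W)$ instead.
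\end{abstract}

\section{Introduction}
A sliding-window learner bases its decisions on its last $W$ observations. \citet{GOA} use such a window, together with episodes during which the policy is kept fixed, to learn in Markov decision processes (MDPs) that change over time. For them the window is a design choice. Here we treat it as a constraint and ask what the best learner under this constraint can achieve. As an example, consider a sequence model that selects one of $K$ offers for each arriving customer. Its context holds its last $W$ choices and their outcomes, and nothing else is carried from one customer to the next.

A window of size $W$ is usually associated with a per-step regret of order $1/\sqrt W$, the accuracy of an estimate from $W$ samples. \citet{SV} proved that this rate is optimal under full information, when the window consists of the last $W$ reward vectors. They attained it with a stationary policy, that is, one without a clock, and left open whether their results can be adapted to bandit feedback. With bandit feedback, an observation consists of the chosen arm and its reward. The learner therefore determines part of the content of its own window, and we show that this changes the rate exponentially.

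\subsection{Main contribution}
We give a stationary policy, called \swrelay, for adversarial bandits with $K$ arms. With a window of size $O(K\log T)$ it has expected regret $O(\sqrt{K(l+1)T}\log T)$ against the best arm sequence with $l$ switches. For comparison, restarting a bandit algorithm every $W$ steps uses a clock, and its guarantee reaches order $\sqrt T$ only when $W$ is of order $T$. We also prove that every stationary policy with window size $W$ has regret $\Omega(T(2K)^{-W})$. So for every fixed $K$ the optimal per-step regret is $e^{-\Theta(W)}$, and a window of size $\Theta(\log T)$ is necessary and sufficient for regret $\tilde O(\sqrt T)$.

It is easy to store information in actions if one is willing to pay for it. However, even one wasted action per window costs order $1/W$ per step. The main point of our construction is that storage can be made almost free, although the adversary knows the code and may reward a single arm for as long as it likes.

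This is impossible in MDPs. For $S$ states and diameter $D$ we give a policy with long-run per-step regret $O((D+S)/W)$, and we prove a lower bound of $\Omega(D/W)$ with three states.

\subsection{Related work}
Sliding windows were analyzed for switching bandits by \citet{GM} and for switching MDPs by \citet{GOA}. The bound of the latter gives per-step regret $\tilde O(DS\sqrt{A/W})$ in a fixed MDP with $A$ actions. We take from that work the window of actions and rewards, and both their algorithm and ours use episodes that fit inside the window. In our policy, each episode also passes the learner's state on to the next one.

The closest work is that of \citet{SV}, whose model is applied to next-token prediction by \citet{MSSVW}. Their lower bound does not conflict with our result, as their window omits the learner's actions. \citet{LS} construct bounded-recall strategies with almost no regret in repeated games. For two coins with fixed biases, rules that recall the last $W$ tosses go back to \citet{Rob}, and \citet{SP} already use the pattern of past choices as memory. \citet{ILMS} obtain an exponential gain in mean estimation with limited data retention by choosing which samples to keep. \citet{BGWWZ} and \citet{BCC} consider adversarial bandits with few bits of private memory. Writing to such a memory has no effect on the reward, so the difficulty described above does not arise there.

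Several of our tools are borrowed. Exponential weights over mixtures of arms are due to \citet{ACFS}. \citet{PZ} argue that a good expert is retained if it is sampled at a favorable time, and \citet{BGWWZ} remove dependencies by separating the coins for estimation from those for play. Lemma~\ref{lem:ladder} combines these ideas with a ballot-type count. Action sequences in which a short segment identifies its position are a standard device for bounded recall in games (see \citealp{Per}), and hiding messages in random choices is the subject of steganography \citep{HLA}. Our bandit lower bound follows the finite-memory arguments of \citet{CH} and \citet{LR}.

\subsection{Outline}
Section~\ref{sec:setting} defines the problem. Section~\ref{sec:alg} presents the policy and the upper and lower bounds, and Section~\ref{sec:analysis} contains the analysis. Section~\ref{sec:mdp} treats MDPs, and Section~\ref{sec:discussion} discusses what remains open. The appendices contain the proofs not given in the main text.

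\section{Problem setting}\label{sec:setting}
There are $K\ge2$ arms, and $[K]=\{1,\dots,K\}$. An \emph{oblivious adversary}, who knows the learner's policy, fixes in advance a table of rewards $r_t(k)\in[0,1]$ for $t\ge1$ and $k\in[K]$. At step $t$ the learner chooses an arm $a_t$ and observes only $r_t(a_t)$. Stochastic bandits with arbitrary change-points are included, by conditioning on the table.

\begin{definition}[$W$-recall policy]
A $W$-recall policy is a map from $([K]\times[0,1])^W$ to distributions on $[K]$. At each step $t$ it is applied to the window $(a_u,r_u(a_u))_{t-W\le u<t}$, and $a_t$ is drawn from the result using fresh randomness. Entries with $u\le0$ are set to $(1,0)$.
\end{definition}

The same map is used at every step, so the policy has no access to $t$ or to a private random seed.

\begin{definition}[Regret]
The regret on an interval $I$ against arm $j$ is
\[
\Delta(I,j)=\E\sum_{t\in I}\big(r_t(j)-r_t(a_t)\big).
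\]
The switching regret $\Delta_l(T)$ is the maximum of $\E\sum_{t\le T}(r_t(j_t)-r_t(a_t))$ over all sequences $j_1,\dots,j_T$ with at most $l$ switches. The optimal per-step regret is
\[
\eps^*(K,W)=\inf_{W\text{-recall policies}}\ \limsup_{T\to\infty}\ \sup_{\text{tables}}\ \Delta_0(T)/T.
\]
\end{definition}

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

\section{Proposed algorithm: SW-Relay}\label{sec:alg}
We first describe an algorithm \relay\ with finitely many private states, and then move its state into the window. Given $\eps\in(0,1/2]$, set
\[
Q=\max\{\lceil K/\eps\rceil,Q_0\},\quad \Lambda=\lceil\ln Q\rceil,\quad n=2400K\Lambda,\quad \eta=\frac{\eps}{n},\quad M=\Big\lceil\frac{48\Lambda}{\eta}\Big\rceil,\quad H=Q^3,
\]
where $Q_0$ is a sufficiently large absolute constant. Since $M=O(Q\Lambda^2)$, we have
\begin{equation}\label{eq:sizes}
K\le Q,\qquad 2/Q\le\eps,\qquad 2n\le 1/\eta\le\Lambda/\eta\le M/48,\qquad 8M+1\le Q^2 .
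\end{equation}
Observed rewards are rounded down to multiples of $1/Q$. This changes the regret by at most $\eps$ per step, so from now on we assume that all rewards are such multiples.

For each step $t$ we introduce independent coins $J_t$ and $B_t$. The coin $J_t$ equals $0$ with probability $1/2$, and equals each $k\in[K]$ with probability $1/(2K)$. The coin $B_t$ is Bernoulli with mean $\eta$. Then
\[
y_t(i,k)=2K\big(\ind\{J_t=k\}\,r_t(k)-\ind\{J_t=i\}\,r_t(i)\big)
\]
is an unbiased estimate of $r_t(k)-r_t(i)$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Initialization:} Start in state Reign$(1,0)$.

\medskip
\textbf{In state Reign$(i,0)$, make one rest step:}
\begin{enumerate}\itemsep0pt
\item[1.] If $B_t=0$, play $i$ and set $X'=0$. Otherwise play $i^+=(i\bmod K)+1$, and set $X'_i=0$ and $X'_k=6n$ for $k\ne i$. Go to Reign$(i,X')$.
\end{enumerate}
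\textbf{In state Reign$(i,X)$ with $X\neq0$, play an episode of $n$ steps:}
\begin{enumerate}\itemsep0pt
\item[2.] Let $\sigma$ be the distribution on $[K]$ with $\sigma_k\propto e^{\eta X_k}$. At each step put $k_t=J_t$ if $J_t\ne0$, and otherwise draw $k_t\sim\sigma$. Play $k_t$ if $X_{k_t}>0$, and otherwise play $i$.
\item[3.] Put $d_k=\sum_t y_t(i,k)$ if $X_k>0$, and $d_k=0$ otherwise. Set $X'_k=\max\{X_k+d_k,0\}$.
\item[4.] If some $B_t$ in the episode is $1$, replace $X'_k$ by $\max\{X'_k,6n\}$ for all $k\ne i$.
\item[5.] If $\max_kX'_k\ge M$, go to Contest$(0)$. Otherwise go to Reign$(i,X')$.
\end{enumerate}
\textbf{In state Contest$(Z)$, play an episode of $n$ steps:}
\begin{enumerate}\itemsep0pt
\item[6.] For each ordered pair $e=(u,v)$ of distinct arms, let $\xi_e$ put mass $15/16$ on $u$ and $1/16$ on $v$. Let $w$ be the distribution with $w_e\propto\exp(-\eta\langle\xi_e,Z\rangle)$. Play $n$ independent draws from $p=\sum_ew_e\xi_e$.
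\item[7.] Put $\hat L_k=\sum_t\ind\{a_t=k\}(1-r_t(k))/p_k$ and $L_k=\min\{\hat L_k,1/\eta\}$. Obtain $Z'$ from $Z+L$ by subtracting its minimum from all coordinates, capping them at $8M$, and rounding them down to multiples of $1/Q$.
\item[8.] If the second smallest coordinate $Z'_{(2)}$ is at least $4M$, go to Reign$(i,0)$, where the \emph{winner} $i$ is the arm with $Z'_i=0$. Otherwise go to Contest$(Z')$.
\end{enumerate}
\end{minipage}}
\caption{The \relay\ algorithm. Sums over $t$ range over the current episode.}\label{fig:relay}
\end{figure}

\relay\ (Figure~\ref{fig:relay}) alternates between two kinds of \emph{phases}. A \emph{contest} runs exponential weights over mixtures of two arms until one arm is far ahead of all the others. That arm $i$ then begins a \emph{reign}. During a reign the other arms occasionally receive a small credit (a \emph{refresh}). An arm $k$ with $X_k>0$ is \emph{active}. It is played with probability at least $1/(2K)$, and it is \emph{dropped} when $X_k+d_k\le0$. The reign ends when some arm has gained enough on $i$. We call an episode or a rest step a \emph{move}. Step 3 uses only observed rewards, because $J_t$ is played whenever it is active or equal to $i$.

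The purpose of this design is that the size of the state is matched by the randomness of the actions. With $m$ active arms, the state has $O(m\Lambda)$ bits, and the actions of an episode have a larger multiple of $m\Lambda$ bits of entropy. With no active arm, the state consists only of the arm being played.

To use this, call the random choices of an episode its \emph{seed}. The seed is $(J_t,k_t,B_t)_t$ in a reign and $(a_t)_t$ in a contest. Its distribution depends only on the state $x$ at the start of the episode. The state and the seed determine the \emph{word} in $[K]^n$ that is played. Together with the observed rewards, they also determine the next state. A \emph{codebook} assigns a list of $Q^{14}$ seeds to every state that starts an episode, and their words are called \emph{codewords}.

\swrelay\ is \relay\ with every seed drawn uniformly from the list of the current state, for a fixed public codebook given by Lemma~\ref{lem:code} below.

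\begin{theorem}\label{thm:main}
For every $K\ge2$ and $\eps\in(0,1/2]$, \swrelay\ can be implemented as a $W$-recall policy with $W=2n=O(K\log(K/\eps))$. For every reward table, every interval $I$ and every arm $j$,
\[
\Delta(I,j)\le C\Big(\eps|I|+\frac K\eps\log^2\frac K\eps\Big).
\]
\end{theorem}

If $T$ and $l$ are known, we choose $\eps=\sqrt{K(l+1)/T}\,\ln T$ and add the bounds for the at most $l+1$ intervals on which the comparator is constant. This gives the following corollary, which is trivial when this $\eps$ exceeds $1/2$.

\begin{corollary}\label{cor:switch}
For all $T\ge3$ and $l\ge0$ there is a policy with recall $O(K\log T)$ such that $\Delta_l(T)=O(\sqrt{K(l+1)T}\log T)$ for every reward table.
\end{corollary}

For $T\ge K(l+1)$, the lower bound of \citet{ACFS}, applied to $l+1$ segments, shows that regret $\Omega(\sqrt{K(l+1)T})$ is unavoidable even with unlimited memory. The next theorem, proved in Appendix~\ref{app:lower}, shows that the logarithmic window is needed as well.

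\begin{theorem}\label{thm:lower}
For every $W$-recall policy and every $T\ge3$ there is a table of binary rewards with $\Delta_0(T)\ge T/(192(2K)^W)$.
\end{theorem}

Taking $\eps=Ke^{-cW/K}$ in Theorem~\ref{thm:main}, when this is at most $1/2$, we obtain the optimal rate.

\begin{corollary}\label{cor:rate}
We have $\frac1{192}(2K)^{-W}\le\eps^*(K,W)\le CKe^{-cW/K}$. In particular, $\eps^*(K,W)=e^{-\Theta(W)}$ for every fixed $K$.
\end{corollary}

\section{Analysis of SW-Relay}\label{sec:analysis}
The analysis has two parts. We first bound the regret of \relay, and then show that a suitable codebook preserves this bound and makes the state readable from the window.

Fix a reward table and an arm $j$. Start \relay\ in an arbitrary state at time $t_0$, and consider the moves that begin in $[t_0,t_0+h)$, where $h\le H$. They cover at most $h+n$ steps, all within $\mathcal T=[t_0,t_0+2H)$. The coins $J_t,B_t$ are drawn at all times, whether or not they are used.

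The first lemma bounds what can be lost by forgetting. An arm may be dropped many times during a reign, but its total advantage over the reigning arm stays bounded.

\begin{lemma}\label{lem:ladder}
With probability at least $1-1/H$, the following hold for all $i,k\in[K]$.
\begin{enumerate}
\item[(i)] Every sum of $y_u(i,k)$ over at most $n$ consecutive steps of $\mathcal T$ has absolute value at most $2n$.
\item[(ii)] If $[s,t)\subseteq\mathcal T$ is a union of moves of one reign of $i$, then $\sum_{s\le u<t}y_u(i,k)<2M$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:ladder}. The idea is that a path which rises by $2M$ has many times after which it never falls much. These times do not depend on the refresh coins, and a refresh at any of them would end the reign early.

For the two kinds of phases we use the potentials
\[
\Psi(X)=\frac1{2K}\sum_kX_k+\frac1{2\eta}\ln\Big(\frac1K\sum_ke^{\eta X_k}\Big),\qquad
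U(Z)=Z_j+\frac1\eta\ln\sum_e\exp(-\eta\langle\xi_e,Z\rangle).
\]
For $X\ge0$ we have
\begin{equation}\label{eq:psi}
0\le\Psi(X)\le\max_kX_k,\qquad \Psi(X)\ge\tfrac12\max_kX_k-M/96 .
\end{equation}
The \emph{charge} of a move in a reign of $i$ is $\sum_t(y_t(i,j)+B_t)-\langle\nabla\Psi(X),d\rangle$, where $d=0$ for a rest step. The charge of a contest episode is $U(Z)-U(Z')+2\eps n$.

\begin{lemma}\label{lem:reign}
Given the past, the expected regret of a move in a reign of $i$ is at most its expected charge. If the move has length $\ell$, drops $N$ arms, and satisfies $\|d\|_\infty\le2n$, its charge is at most
\[
\sum_ty_t(i,j)+\Psi(X)-\Psi(X')+2\eps\ell+\frac{4n}KN+(6n+1)\sum_tB_t .
\]
\end{lemma}

\begin{lemma}\label{lem:contest}
Given the past, the expected regret of a contest episode is at most its expected charge. Both $U(Z)$ and $U(Z')$ lie in $[-7M/24,\ 8M+M/24]$, and $U(0)\le M/24$. If the contest ends with a winner other than $j$, then $U(Z')\ge15M/4$.
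\end{lemma}

These two lemmas are proved in Appendix~\ref{app:potentials}. We now add up the charges on the event of Lemma~\ref{lem:ladder}.

Within a phase the potentials telescope. We call $\sum_t y_t(i,j)+\Psi(X_{\rm start})-\Psi(X_{\rm end})$, or $U(Z_{\rm start})-U(Z_{\rm end})$, the \emph{main term} of the phase. Here the end vector is the last $X'$ or $Z'$ computed. Every main term is at most $9M$, also for a phase that is only partly covered by our moves. For complete phases, Eq.~\eqref{eq:psi} and the lemmas give the following upper bounds, where we use $y_t(i,i)=0$.
\[
\begin{array}{l|cc}
 & i=j & i\ne j\\\hline
\text{contest won by } i & M/3 & -3M\\
\text{reign of } i & -M/3 & 2M
\end{array}
\]
Thus a complete contest and the complete reign after it have a total main term of at most zero. At most two phases at either end are not paired in this way. So all main terms together are at most $36M$.

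Let $R=\sum_{t_0\le t<t_0+h+n}B_t$. A dropped arm becomes active again only through a refresh, and new reigns start with no active arm. Hence there are at most $K(1+R)$ drops, and the remaining terms of the charges total at most
\[
2\eps(h+n)+4n+(10n+1)R .
\]
The expectation of this nonnegative quantity is at most $13\eps(h+n)+4n$.

Outside the event of Lemma~\ref{lem:ladder}, the charge is at most $4K+1$ per step of a reign and at most $9M+n$ per contest episode. The total is then $O(MH)$, which contributes $O(M)$ to the expectation. Cutting off the last move at time $t_0+h$ changes the regret by at most $n$. We conclude that, from any state and for all $h\le H$, \relay\ satisfies
\begin{equation}\label{eq:ideal}
\E\sum_{t_0\le t<t_0+h}\big(r_t(j)-r_t(a_t)\big)\le13\eps h+O(M).
\end{equation}

We turn to the codebook. A \emph{location} consists of a state, an index in its list, and an interval of $n/3$ positions in the corresponding codeword.

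\begin{lemma}\label{lem:code}
There is a codebook with the following properties.
\begin{enumerate}
\item[(a)] Different locations contain different strings, and none of these strings is constant.
\item[(b)] For every starting state and every reward table of length $h\le H$, the expected reward of \swrelay\ is at least that of \relay\ minus $h/Q$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:decode}
If the codebook has property (a), there is a $2n$-recall policy whose actions have the same distribution as those of \swrelay, for every reward table.
\end{lemma}

The proofs are in Appendix~\ref{app:code}. A random codebook works. For (b) it is enough that each list reproduces the expectations of the value functions of \relay. For decoding, the last codeword in the window reveals both the state and the position within the current episode.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
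The claim about recall is Lemma~\ref{lem:decode}. Split $I$ into $\lceil|I|/H\rceil$ pieces of length at most $H$. In each piece, fewer than $n$ steps belong to a move that began earlier. Condition on the history up to the first move that begins in the piece. By Eq.~\eqref{eq:ideal} and Lemma~\ref{lem:code}(b), a piece of length $h$ has regret at most $14\eps h+O(M)$. Since $M/H\le1/Q\le\eps$, the sum over all pieces is $O(\eps|I|+M)$. Finally, $M=O((K/\eps)\log^2(K/\eps))$.
\end{proof}

\section{Markov decision processes}\label{sec:mdp}
Consider now a fixed unknown MDP with $S$ states, $A\ge2$ actions, random rewards in $[0,1]$ and optimal average reward $\rho^*$. Its diameter $D$ is the maximum, over pairs of states, of the minimal expected time to get from one to the other \citep{JOA}. A $W$-recall policy sees the current state and the last $W$ triples of state, action and reward, with blanks before time $1$. Its per-step regret is $\limsup_T\frac1T\E\sum_{t\le T}(\rho^*-r_t)$.

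\begin{theorem}\label{thm:mdp}
(a) If $W\ge CS^2A\ln(SA)$, there is a $W$-recall policy, depending only on $S$, $A$ and $W$, whose per-step regret is $O((D+S)/W)$ in every MDP of diameter $D$.

(b) If $4\le D\le W$, every $W$-recall policy has per-step regret at least $D/(128W)$ in some MDP with three states, two actions and diameter at most $D$.
\end{theorem}

The proof is in Appendix~\ref{app:mdp}. The reason for the difference from bandits is as follows. Playing the best arm keeps that arm in the window, whereas playing the best policy does not keep its actions at rarely visited states in the window. The learner has to pay either for recording these actions or for forgetting them.

\section{Discussion and Further Directions}\label{sec:discussion}
Once the window contains the learner's own actions, the optimal per-step regret is exponentially small in $W$ for adversarial bandits, and of order $1/W$ for MDPs. As in \citet{ILMS}, a limit on how long data is stored does not limit how long it influences decisions.

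Our results have some limitations. Corollary~\ref{cor:rate} leaves a gap in the dependence on $K$, and it is open whether a window polylogarithmic in $K$ suffices. The codebook is obtained by the probabilistic method and has size $Q^{O(K)}$, so the policy is not efficient for large $K$. Theorem~\ref{thm:main} concerns expected regret and relies on the adversary being oblivious, since an adaptive adversary could decode an episode while it is being played. Finally, Theorem~\ref{thm:mdp}(a) is a long-run statement, and our bound on its exploration time is exponential in $S$.

\appendix
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\section{Proof of Lemma \ref{lem:ladder}}\label{app:ladder}
Among $n$ consecutive coins $J_u$, a given arm occurs $n/(2K)=1200\Lambda$ times in expectation. By the Chernoff bound, it occurs more than $n/K$ times with probability at most $e^{-400\Lambda}$. Hence (i) fails with probability at most $2HKQ^{-400}$.

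Condition on all coins $J_u$ and assume (i). Fix $i\ne k$, and put $Y(t)=\sum_{t_0\le u<t}y_u(i,k)$. This path is now deterministic, while the coins $B_u$ are still independent. Fix $s<t$ with $Y(t)-Y(s)\ge2M$. For $g=0,\dots,\lfloor M/(4n)\rfloor$ let
\[
v_g=Y(s)+2ng,\qquad \lambda_g=\max\{u\in[s,t]:Y(u)\le v_g\}.
\]
Then $Y(t)\ge v_g+3M/2$, so (i) gives $\lambda_g+n<t$. Also by (i), $Y\le v_g+2n$ on $(\lambda_g,\lambda_g+n]$, so $\lambda_{g+1}\ge\lambda_g+n$. The intervals $(\lambda_g,\lambda_g+n]$ are therefore disjoint, and together they contain at least $M/4$ steps. The probability that $B_\tau=0$ at all of these steps is at most $e^{-\eta M/4}\le Q^{-12}$. We exclude this event for each of the at most $4H^2K^2\le4Q^8$ choices of $(i,k,s,t)$. The total excluded probability, including the failure of (i), is at most $Q^{-3}=1/H$.

Suppose that none of the excluded events occurs, but that (ii) fails for some $i,k$ and $[s,t)$. Then $k\neq i$, and there are a level $v$ and a step $\tau\in[s,t)$ such that
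\[
B_\tau=1,\qquad Y(\tau)\le v+2n,\qquad Y(u)>v\ \text{ for all }u\in[\tau,t],\qquad Y(t)\ge v+3M/2 .
\]
Let $\tau'\le\min\{\tau+n,t\}$ be the start of the move after the one containing $\tau$. By (i), $Y(\tau')\le v+4n<Y(t)$, so $\tau'<t$. Because of the refresh, $X_k\ge6n$ at time $\tau'$.

While $k$ is active, each episode changes $X_k$ by at least the corresponding increment of $Y$. By induction, at the start $u\in[\tau',t)$ of every move,
\[
X_k\ge6n+Y(u)-Y(\tau')\ge2n+Y(u)-v>0 .
\]
The last such start satisfies $u\ge t-n$, so $Y(u)\ge Y(t)-2n$ and $X_k\ge3M/2$. This is impossible, since all coordinates of a reign state are below $M$. \qed

\section{Proofs of Lemmas \ref{lem:reign} and \ref{lem:contest}}\label{app:potentials}
\subsection{Proof of Lemma \ref{lem:reign}}
A rest step has expected regret at most $r_t(j)-r_t(i)+\eta$, which is its expected charge. The bound on its charge holds because $\Psi(0)=0$ and $\Psi(X')\le6nB_t$.

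In an episode, an active arm $k$ is played at each step with probability $1/(2K)+\sigma_k/2=\partial_k\Psi(X)$, and arm $i$ gets the remaining probability. As the estimates $y_t$ are unbiased, the expected regret equals the expectation of $\sum_ty_t(i,j)-\langle\nabla\Psi(X),d\rangle$. This proves the first claim.

Now let $\|d\|_\infty\le2n$, so that $|\eta d_k|\le2\eps\le1$. From $e^z\le1+z+z^2$ for $|z|\le1$, and $\ln(1+z)\le z$, we get
\[
\Psi(X+d)-\Psi(X)\le\langle\nabla\Psi(X),d\rangle+\frac\eta2(2n)^2=\langle\nabla\Psi(X),d\rangle+2\eps n .
\]
Next, the coordinates of the dropped arms are raised to $0$, each by at most $2n$. Along this line segment all coordinates are at least $-2n$, and those being raised are at most $0$. Their partial derivatives are therefore at most $(1+e^{2\eps})/(2K)\le2/K$. So $\Psi$ increases by at most $4nN/K$.

Finally, a refresh raises each coordinate by at most $6n$. The gradient of $\Psi$ is a probability vector, so this increases $\Psi$ by at most $6n$. Adding the three estimates gives the claim. \qed

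\subsection{Proof of Lemma \ref{lem:contest}}
Write $U(Z)=Z_j+G(Z)$. Adding the same constant to all coordinates leaves $U$ unchanged. For any vector $z$ with minimum $0$,
\[
-z_{(2)}/16\le G(z)\le 2\Lambda/\eta\le M/24,
\]
where the lower bound comes from the pair formed by the two smallest coordinates. Let $\bar Z$ be $Z+L$ with its minimum subtracted. Since $Z_{(2)}<4M$ and $0\le L_k\le1/\eta$, each of $z=Z,\bar Z,Z'$ satisfies
\begin{equation}\label{eq:second}
z_{(2)}/16\le(4M+1/\eta)/16\le7M/24 .
\end{equation}
This gives the stated range of $U$ and the bound on $U(0)$. If the winner is not $j$, then $Z'_j\ge Z'_{(2)}\ge4M$, and so $U(Z')\ge\frac{15}{16}Z'_{(2)}\ge15M/4$.

It remains to bound the regret. By $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and Jensen's inequality,
\[
G(Z+L)-G(Z)\le-\langle p,L\rangle+\frac\eta2\sum_kp_kL_k^2 .
\]
Moreover, $0\le\hat L_k-L_k\le\eta\hat L_k^2/4$. Therefore
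\[
\langle p,\hat L\rangle-\hat L_j\le U(Z)-U(\bar Z)+\frac{3\eta}4\sum_kp_k\hat L_k^2 .
\]
The expectation of the left side is the expected regret of the episode. The number of plays of $k$ is binomial, so $\E\hat L_k^2\le n^2+n/p_k$. Hence the last term has expectation at most $\frac34\eta(n^2+nK)\le\frac32\eps n$.

Capping and rounding do not increase coordinate $j$. After capping, every pair that contains a capped arm has $\langle\xi_e,\cdot\rangle\ge M/2$, and the terms of the other pairs are unchanged. By Eq.~\eqref{eq:second}, some pair has $\langle\xi_e,\bar Z\rangle\le7M/24$. So capping increases $G$ by at most
\[
\eta^{-1}K^2e^{-5\eta M/24}\le Q^4e^{-10\Lambda}\le1/Q .
\]
Rounding increases $G$ by at most $1/Q$. Thus $U(Z')\le U(\bar Z)+\eps$, and $\frac32\eps n+\eps\le2\eps n$ completes the proof. \qed

\section{Proofs of Lemmas \ref{lem:code} and \ref{lem:decode}}\label{app:code}
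\subsection{Proof of Lemma \ref{lem:code}}
Draw all seeds of the codebook independently, each from the distribution that \relay\ uses in the corresponding state. We show that each property fails with probability less than $1/2$.

\emph{Property (a).} Let the \emph{size} $m$ of a state be its number of active arms in a reign, and $K$ in a contest. All coordinates are multiples of $1/Q$. So there are at most $K^{m+1}(MQ)^m$ reign states of size $m\in[1,K-1]$, and at most $(8MQ+1)^K$ contest states. By Eq.~\eqref{eq:sizes}, there are at most $Q^{5m}$ states of any size $m\ge1$.

In a state of size $m$, the letters of a word are independent, and each takes any given value with probability at most $1-m/(16K)$. Indeed, in a contest $p_k\le15/16$. In a reign, arm $i$ has probability at most $1-m/(2K)$, and any other arm has probability at most $\frac12+\frac1{2K}\le1-m/(2K)$. Note that
\[
\big(1-m/(16K)\big)^{n/3}\le e^{-50m\Lambda}\le Q^{-50m}.
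\]

Consider two different locations, in states of sizes $m\ge m'$. If they belong to different list entries, condition on the word of the second. If they belong to the same entry, reveal its letters from left to right, and observe that each letter of the later interval has to equal a letter already revealed. In both cases the strings coincide with probability at most $Q^{-50m}\le Q^{-25m}Q^{-25m'}$. A location of size $m$ holds a constant string with probability at most $KQ^{-50m}\le Q^{-25m}$. The sum of $Q^{-25m}$ over all locations is at most
\[
\Sigma:=\sum_{m\ge1}Q^{5m}\,Q^{14}\,n\,Q^{-25m}\le2Q^{-4}.
\]
So (a) fails with probability at most $\Sigma^2+\Sigma<1/2$.

\emph{Property (b).} Let $V(x,r)$ be the expected reward of \relay\ on a table $r$ of length $h\le H$, started in state $x$. Suppose that $x$ starts an episode. For a seed $\omega$, let $F_{x,r}(\omega)$ be the reward of that episode, truncated at step $h$, plus the value $V$ of the resulting state on the rest of the table. Then $0\le F_{x,r}\le H$ and $\E F_{x,r}=V(x,r)$, and the function $F_{x,r}$ does not depend on the codebook.

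By Hoeffding's inequality, the average of $F_{x,r}$ over the list of $x$ is below $V(x,r)-1/Q$ with probability at most $\exp(-2Q^{14}/(QH)^2)=\exp(-2Q^6)$. The number of pairs $(x,r)$ is at most $Q^{6K}H(Q+1)^{KH}\le\exp(Q^5)$. So with probability greater than $1/2$, this happens for no pair.

In that case (b) follows by induction on $h$. A rest step is the same in both algorithms. For an episode, the induction hypothesis loses at most $(h-1)/Q$ on the rest of the table, and averaging over the list loses at most another $1/Q$. \qed

\subsection{Proof of Lemma \ref{lem:decode}}
Regard the initial padding as rest steps on arm $1$. The actions of \swrelay\ then consist of episodes separated by gaps. A gap is either empty, or a possibly empty run of some arm $i$ followed by the single letter $i^+$. The last episode or gap may be unfinished.

We claim that a codeword occurs in the action sequence only as a complete episode. Any other interval of $n$ steps is made up of at most one suffix of an episode, one constant run, one single letter, and one prefix of an episode. Since $3(n/3-1)+1<n$, one of these parts has length at least $n/3$. If the interval spelled a codeword, we would obtain a constant string at some location, or the same string at two locations with different positions. Both contradict (a). Also by (a), a codeword identifies its state and its seed.

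Now consider the last $2n$ observations. If they contain a codeword, its last occurrence is the last completed episode. We know the state, seed and rewards of this episode, and hence the state that followed it. If that state starts an episode, the later actions are the part of it already played. If it is Reign$(i,0)$, the later actions show whether and when $i^+$ was played.

If the window contains no codeword, then none of the last $n+1$ steps belongs to a completed episode. The letter $i^+$ and an unfinished episode take at most $n$ steps together. So step $t-n-1$ was a rest step on the reigning arm $i$, and the first later letter different from $i$, if there is one, is $i^+$.

In either case the window determines the state at the start of the current move, and the prefix of that move already played. In a rest state the policy performs step 1 of Figure~\ref{fig:relay} with a fresh coin. Otherwise it draws uniformly among the list entries whose codeword has this prefix, and plays the next letter of that codeword. As the table is fixed, the observed rewards are determined by the actions. So this is exactly the conditional distribution of the next action of \swrelay\ given its entire history. On windows that cannot occur, the policy is arbitrary. \qed

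\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Let $N=(2K)^W$ and $\gamma=1/(16N)$. Consider two distributions over tables with independent Bernoulli entries. Arm $1$ has mean $1/2+\gamma$ in the first and $1/2-\gamma$ in the second. All other arms have mean $1/2$. Under either distribution, the window is a Markov chain with at most $N$ states. Corresponding transition probabilities of the two chains differ by a factor of at most $\kappa=(1+2\gamma)/(1-2\gamma)\le e^{5\gamma}$.

Modify both chains so that at each step they return to the initial window with probability $\lambda=2/T$. They are then irreducible on the same set of reachable windows, and the bound $\kappa$ still holds. Their stationary distributions $\pi_\pm$ are the mixtures, with weights $\lambda(1-\lambda)^{t-1}$, of the original distributions of the window at times $t\ge1$.

The Markov chain tree theorem \citep{AT} states that, in a finite irreducible chain, the stationary probability of a state is proportional to the total weight of the spanning trees directed towards it. The weight of a tree is the product of its transition probabilities. As a tree has fewer than $N$ edges, $\pi_+\le\kappa^{2N}\pi_-\le2\pi_-$.

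Let $u_\pm$ be the probability that the policy plays arm $1$ on a window drawn from $\pi_\pm$. Since $u_+\le2u_-$, we have $u_-\ge1/3$ or $1-u_+\ge1/3$. So under one of the two distributions,
\[
\sum_{t\ge1}\lambda(1-\lambda)^{t-1}\Pr(a_t\text{ is suboptimal})\ge1/3 .
\]
The terms with $t>T$ contribute at most $e^{-2}<1/6$. Hence the expected number of suboptimal plays up to time $T$ is at least $1/(6\lambda)=T/12$. Each costs $\gamma$, so the regret averaged over tables is at least $T/(192N)$. Some table attains at least this average. \qed

\section{Proof of Theorem \ref{thm:mdp}}\label{app:mdp}
\subsection{Upper bound}
Let $w=\lfloor W/8\rfloor$. We may assume $D\le w/2$, as the bound is trivial otherwise. We use two standard facts about MDPs of diameter $D$ \citep{Put,BT,JOA}. First, the average-reward optimality equation has a solution of span at most $D$, so some deterministic stationary policy earns at least $w\rho^*-D$ in expectation in $w$ steps from every state. Second, for each target state some deterministic stationary policy reaches it from every state in expected time at most $D$.

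\emph{Rounds.} The policy works in rounds with three parts.
\begin{enumerate}
\item It plays a message of at most $w-S$ actions from a prefix-free code. The message names a deterministic stationary policy $\pi$.
\item It follows $\pi$ for $w+S$ steps.
\item It keeps following $\pi$ until the current state is among the previous $S$ states. There it plays an action different from that of $\pi$, which closes the round.
\end{enumerate}
Part 3 takes at most $S+1$ steps, so a round has length between $w$ and $3w$.

Call a step a \emph{conflict} if one of the previous $S$ steps had the same state and a different action. Call a conflict \emph{isolated} if there is no conflict in the preceding $w$ steps, and count time $0$ as an isolated conflict. Every closing step is an isolated conflict. Every other conflict lies in the first $w$ steps of a round, and so is not isolated. The last $6w+w+S\le W$ observations therefore reveal the boundaries and the contents of the current and the previous round. Consequently, each message may be any randomized function of the previous round. The policy draws it letter by letter, conditionally on the letters already played.

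\emph{Messages.} The rounds are grouped into cycles, each of which starts with exploration rounds. The message of an exploration round contains a flag and a uniformly random $\pi$. For each pair $(s,a)$, it also contains the transition counts and the reward sum of the samples collected in part 2 of earlier rounds of the cycle, up to the first $W^7$ samples. Rewards are rounded down to multiples of $W^{-3}$. Such a message takes $O(S^2A\log W)$ letters, which is at most $w-S$ by the assumption on $W$.

Once every pair has $W^7$ samples, the policy computes a deterministic stationary $\hat\pi$ that maximizes, in the empirical MDP, the minimum over starting states of the expected $w$-step reward. Exploitation rounds follow. Their message consists of a flag and $\hat\pi$, and has $S+1$ letters. After each of these rounds, a new cycle starts with probability $\beta=1/(WR_0)$, where $R_0=2SA^{S+1}W^7$.

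\emph{Regret.} By the second fact and Markov's inequality, an exploration round samples any given pair with probability at least $A^{-S}/2$. So a cycle has at most $R_0$ exploration rounds in expectation, and these cost at most $WR_0=1/\beta$.

There are $SA(S+1)\le W$ empirical means. By Hoeffding's inequality, all are within $W^{-3}$ of their expectations, except with probability $2We^{-2W}\le1/W$. In that case all true and empirical $w$-step values differ by at most $2wW^{-3}+w^2SW^{-3}\le1$. By the first fact, $\hat\pi$ then earns at least $w\rho^*-D-2$ in $w$ steps from every state. An exploitation round has at most $3S+2$ further steps, and in any case costs at most $W$.

Given the past, a cycle thus has expected regret at most $(D+3S+6)/\beta$ and expected length at least $w/\beta$. We sum over the cycles that start by time $T$. The expected overshoot of the last of them is bounded independently of $T$. So the per-step regret is at most $(D+3S+6)/w$. \qed

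\subsection{Lower bound}
Let $b=(D-2)/2$ and $q=1/(8W)$, and note that $\max\{1,D/4\}\le b\le W$. For $\theta\in\{1,2\}$ define an MDP with states $g,v,z$ as follows. The reward is $0$ in $z$ and $1$ elsewhere. In $g$, action $1$ leads to $v$ with probability $q$ and otherwise stays in $g$, while action $2$ leads to $z$. In $v$, action $\theta$ leads to $g$ and the other action leads to $z$. Under either action, $z$ is left with probability $1/b$, to $g$ or $v$ with equal probability. The diameter is at most $2b+2=D$, and $\rho^*=1$.

Call a step $t$ \emph{calm} if all steps in $(t-W,t]$ played action $1$ in state $g$. A calm step is followed by state $v$ with probability $q$, and the policy then sees one particular input, which is the same for both values of $\theta$. Choose $\theta$ so that, on this input, the policy moves to $z$ with probability at least $1/2$.

The window and the current state form a finite Markov chain, so long-run expected frequencies exist. Let $\nu$ be the frequency of entries into $z$. The per-step regret is the frequency of $z$, which is $b\nu$. The frequency of $v$ is at most $q+\nu$.

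If $t$ is not calm, then either the state at time $t-W+1$ is not $g$, or one of the $W$ steps leaves $g$. Hence the frequency of steps that are not calm is at most
\[
b\nu+q+\nu+W(q+\nu)\le3W\nu+1/4 .
\]
If $\nu\le1/(12W)$, calm steps have frequency at least $1/2$, and so $\nu\ge q/4=1/(32W)$. Thus $\nu\ge1/(32W)$ in either case, and the per-step regret is $b\nu\ge D/(128W)$. \qed

\end{document}
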